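# The Value of History: Sharp Query Complexity of Zeroth-Order Optimization with Query Reuse

Claude

*Autonomous unpublished manuscript*

## Abstract

In zeroth-order optimization (ZOO), a past query can be stored as a seed and a scalar. Recent methods reuse a window of such records while adapting the number of fresh queries. We determine how much this can save. Our model contains every rule that holds one iterate and the last $N$ Gaussian directions, and that chooses its weights, step sizes and budgets from observed values, with unlimited re-evaluation. On quadratics in dimension $d$ with bounded condition number and a nondegenerate limiting spectrum, a history of $o(d)$ records saves nothing asymptotically. We find the optimal convergence rate with its exact constant, and one direction per step with a constant step size attains it. For general condition number $\kappa$, every rule needs $\Omega(d\kappa\log(1/\varepsilon))$ directions in the worst case until $N$ is within a polylogarithmic factor of $d$. When the eigenvalues decay as $i^{-\alpha}$ with $1<\alpha<2$, history instead saves a factor $\Theta(N^{\alpha-1})$. Weighting stored responses by age achieves this saving with two evaluations per direction.

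## 1 Introduction

Zeroth-order optimization is attractive for large models partly because it needs so little memory. A random direction can be regenerated from its seed, so a method can run with the parameter vector and a few scalars (Malladi et al., 2023). The price is slow convergence. On a problem with condition number $\kappa$, random-direction descent uses $O(d\kappa\log(1/\varepsilon))$ queries. Acceleration replaces $\kappa$ by $\sqrt\kappa$, but stores a second vector as large as the model (Nesterov and Spokoiny, 2017).

Query reuse offers a cheaper form of memory. ZoAR averages a window of stored records (Qiu et al., 2025). ZoAQ also uses the window to decide how many fresh directions a step needs (Feng and Shu, 2026). Its analysis balances the concentration of one gradient estimate against its staleness, and it proposes adaptive reweighting of the history as a next step. The underlying question remains open: if $N$ records are used as well as possible, how many queries does the whole optimization need?

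The difficulty is the freedom of the controller. It may query old directions again, measure curvature between them, wait for a favorable response, or take a very long step and repair the damage later. Its coefficients then depend on the same directions that they multiply. The second-moment recursions used for fixed update rules no longer apply.

We handle this freedom by perturbing a direction in a way that leaves every observation unchanged. This shows that a controller can correlate its step with the error essentially only through the gradient. Meanwhile, each step adds noise to every part of the spectrum. A weighted sum of logarithmic errors over spectral bands turns these two facts into lower bounds for all controllers. Simple linear rules match them.

The paper makes three contributions:

- We find the exact optimal rate for histories of size $o(d)$ on quadratics with a limiting spectrum. A memoryless constant-step method attains it, so reuse and adaptive budgets do not improve even the leading constant (Theorem 5.1).
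- We prove a lower bound that is uniform in the condition number. No reweighting, budget rule or step-size schedule accelerates in the worst case while $N\le d/\mathrm{polylog}(d\kappa)$ (Theorem 5.2 and Corollary 5.3).
- We give an age-weighted reuse rule that is optimal up to constants under power-law decay. There, $N$ records are worth as much as removing the $N$ largest eigenvalues from the Hessian trace (Theorem 5.4 and Corollary 5.5).

## 2 Related Work and Positioning

**Query reuse and budget allocation.** Qiu et al. (2025) and Feng and Shu (2026) bound the variance and bias of averaged histories. Lin et al. (2025) optimize convergence guarantees over per-step budgets for two estimators, and find that one query per step is best for the averaging estimator. These works compare upper bounds for specified rules. We compare against all rules with the same history size.

**Lower bounds.** Dorn et al. (2026) show that acceleration is optimal among unrestricted exact-value methods until the cost reaches $d^2$. Such bounds cannot distinguish history sizes. Jägersküpper (2008) proves bounds linear in $d$ for direct search with isotropic sampling. For stochastic gradients, fixed momentum fails to accelerate small batches (Kidambi et al., 2018; Paquette and Paquette, 2021), and stationary finite memory does not improve power-law exponents (Yarotsky and Velikanov, 2025). Those results concern linear recursions with preset coefficients. Removing this restriction matters, since long steps alone accelerate exact gradient descent (Young, 1953; Kelner et al., 2022; Altschuler and Parrilo, 2025). To our knowledge, ours are the first bounds that capture conditioning for arbitrary adaptive use of a bounded history.

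**Spectral decay.** Yue et al. (2023) bound random-direction descent on quadratics through the Hessian trace and give accelerated bounds using a momentum vector. Tail sums of the spectrum govern sketch-and-project methods, which solve a subproblem on each block of directions (Dereziński and Rebrova, 2024). The closest precedent for our algorithm is corner gradient descent (Yarotsky, 2025), which accelerates SGD with a power-law kernel of infinite memory. We borrow its idea of keeping the phase of the kernel inside a sector, and we sum the noise feedback as Yarotsky and Velikanov (2025) do. What is new is a kernel supported on $N$ records, its dependence on $N$, and its optimality among adaptive rules.

## 3 Problem Setup

### 3.1 Responses and Histories

We minimize
$$F(x)=\tfrac12(x-x^\star)^\top A(x-x^\star)$$
over $\mathbb R^d$. The matrix $A$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$, and $\kappa=\lambda_1/\lambda_d$. Lower bounds for these objectives hold for every class that contains them. For any radius $\mu>0$, two evaluations give the response
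$$r(x,u)=\frac{F(x+\mu u)-F(x-\mu u)}{2\mu}=\langle u,\nabla F(x)\rangle .$$

**Definition 3.1 (Window-$N$ Method).** A window-$N$ method holds a point $x$, initially $x_0$, and draws independent $\mathcal N(0,I_d)$ directions one at a time. The $N$ most recent directions are *live*. Between draws it may, any finite number of times, evaluate $F$ at or move to a point $x+\sum_ic_iu_i$, where the sum is over live directions. The coefficients, and the decisions to draw or stop, are measurable functions of private randomness and all values observed so far. The output $\hat x$ is the final point. The *cost* is the number of directions drawn.

This includes single-direction descent with any schedule, adaptive batches of size at most $N$, any reweighting of a FIFO history, and exact minimization over the live span. Scalar memory and computation are unlimited. The model excludes additional $d$-dimensional state, such as the moment vectors of the backbones used in the ZoAR and ZoAQ experiments.

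We also consider two extensions. A method *with inner products* observes $\langle u_i,u_j\rangle$ for simultaneously live directions, which permits projections and cosine tests within the window. A *buffer-$N$* method keeps at most $N$ live directions but chooses which ones to discard.

### 3.2 The Cost of Convergence

**Definition 3.2 (Optimal Cost).** Let $T_N(A,\varepsilon)$ be the least $T$ such that some window-$N$ method of cost at most $T$ achieves $\mathbb EF(\hat x)\le\varepsilon F(x_0)$ for every $x^\star$. Set
$$Q_N(A)=\limsup_{\varepsilon\to0}\frac{T_N(A,\varepsilon)}{\log(1/\varepsilon)} .$$

Thus $Q_N$ counts directions per factor $e$ of error reduction. Our lower bounds treat evaluations as free. Our upper bounds use two evaluations per direction.

## 4 Age-Weighted Query Reuse

An equal-weight average acts as a delay. The mean error of an eigenmode $\lambda$ follows a recursion with characteristic polynomial $1-z+\frac{\eta\lambda}{N}(z+\dots+z^N)$. This has the undamped root $e^{i\pi/N}$ when $\eta\lambda=2N\sin^2(\pi/2N)\le\pi^2/(2N)$. With a longer average, oscillation therefore appears at a smaller step size.

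We instead give recent records the most weight and let the weights decay slowly. Fix $p\in(1/2,1)$, put $\beta=1/p-1\in(0,1)$, and define
$$h_a=\sum_{M\in\{1,2,4,\dots\},\ M\le N}\frac1M\Big(\frac MN\Big)^{\beta}\Big(1-\frac aM\Big)_+,\qquad 0\le a<N. \tag{1}$$
For $a\le N/4$, this weight has order $N^{-\beta}(a+1)^{\beta-1}$.

**Algorithm 1 (Age-Weighted Reuse).** The inputs are $x_0$, a horizon $T$, a step size $\eta$ and a damping rate $\zeta$. For $t=0,\dots,T-1$:

1. Draw $u_t$ and obtain $r_t=r(x_t,u_t)$.
2. Store the seed of $u_t$ with $r_t$, and discard record $t-N$.
3. Update
$$x_{t+1}=x_t-\eta\sum_{a=0}^{\min(t,N-1)}h_a\,e^{-\zeta a}\,r_{t-a}\,u_{t-a}.$$

Each direction is queried once, and its contribution is applied gradually. Modes of high curvature are corrected by newer responses while that contribution is still arriving. Modes of low curvature receive the full step. This separation permits a larger $\eta$.

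## 5 Theory: Short Histories, Long Steps, and the Capacity Law

We first bound what any controller can achieve and then show when Algorithm 1 matches the bound. Appendices A–E contain the proofs.

### 5.1 Short Histories Do Not Improve the Constant

**Theorem 5.1 (Exact Cost of Short Histories).** Let $A_d\in\mathbb R^{d\times d}$ have eigenvalues in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. Suppose the empirical spectral distributions converge weakly to a law $\nu$ that is not a point mass and whose support contains $\lambda_-$. If $1\le N=o(d)$, then
$$\lim_{d\to\infty}\frac{Q_N(A_d)}d=Q^\star(\nu):=\inf_{0<\sigma<\lambda_-}\frac1{4\sigma}\int\frac{\lambda^2}{\lambda-\sigma}\,d\nu(\lambda). \tag{2}$$
The limit is the same with inner products. It is attained by $x_{t+1}=x_t-\eta_d\,r(x_t,u_t)u_t$ for suitable constant step sizes $\eta_d$. If the eigenvalues of all $A_d$ lie in one finite set, the same conclusions hold for buffer-$N$ methods.

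The theorem applies to each spectrum separately, and the competing method may know $A_d$. In this regime, any asymptotic saving from reuse or adaptive budgets can also be obtained by tuning the step size of the memoryless method.

### 5.2 Long Steps Do Not Replace Momentum

When $\kappa$ grows with $d$, rare long steps become a real option. A method could damage the modes of high curvature, where repair is cheap, to make progress on those of low curvature. The next theorem shows that intermediate eigenvalues defeat this strategy.

A *band* is a set of eigenvectors from a fixed orthonormal eigenbasis. Write $\bar N=N+\lceil4\log(d\kappa)\rceil$.

**Theorem 5.2 (Lower Bound for Every Controller).** For each $\rho\ge1$ there are constants $c,C>0$ with the following property. Suppose $A$ has disjoint bands $s=1,\dots,S$, where band $s$ has $n_s$ eigenvalues in $[\ell_s,\rho\ell_s]$ and $\ell_1\ge\dots\ge\ell_S$. Put $\ell_0=\ell_1$ and assume
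$$\sum_{s=1}^S\frac{\ell_{s-1}}{\ell_s}\sqrt{\frac{\bar N}{n_s}}\le c. \tag{3}$$
Then there is an $x^\star$ such that, for all $T$, every window-$N$ method of cost at most $T$ satisfies
$$\mathbb E\log\frac{F(\hat x)}{F(x_0)}\ge-C\Big(1+\frac{\ell_S}{n_1\ell_1}\,T\Big). \tag{4}$$

By Jensen's inequality, (4) also bounds $\mathbb EF(\hat x)$ from below. No condition is placed on step lengths, and the objective may increase arbitrarily during the run.

**Corollary 5.3 (No Worst-Case Acceleration).** There are universal $c,C>0$ such that, if $\kappa\ge2$ and $d\ge C\bar N\log^3\kappa$, some $A$ with condition number $\kappa$ has
$$T_N(A,\varepsilon)\ge c\,d\kappa\,\big(\log(1/\varepsilon)-C\big)\quad\text{for all }\varepsilon>0.$$

The memoryless method attains this order on all smooth strongly convex objectives (Nesterov and Spokoiny, 2017). In the worst case, one momentum vector is thus more valuable than almost $d$ records.

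### 5.3 The Capacity Law under Spectral Decay

Define the reduced trace
$$\mathsf T_{N,p}(A)=\sum_{i>N}\lambda_i+N\Big(\frac1N\sum_{i\le N}\lambda_i^p\Big)^{1/p},$$
with $\lambda_i=0$ for $i>d$. For $N=1$ this is $\operatorname{tr}A$.

**Theorem 5.4 (Convergence of Age-Weighted Reuse).** For each $p\in(1/2,1)$ there are $c,C>0$ with the following property. If $0<\eta\le c/\mathsf T_{N,p}(A)$ and $0<\zeta\le c\min\{\eta\lambda_d,1/N\}$, then Algorithm 1 satisfies
$$\mathbb E\|A(x_T-x^\star)\|^2\le C\zeta^{-1}e^{-2\zeta T}\|A(x_0-x^\star)\|^2. \tag{5}$$
Consequently $Q_N(A)\le C\big(N+\mathsf T_{N,p}(A)/\lambda_d\big)$.

With directional derivatives as responses, (5) also holds for every differentiable $F$ satisfying $\|\nabla F(x)-A(x-x^\star)\|\le c\|A(x-x^\star)\|$ for all $x$.

**Corollary 5.5 (Capacity Law).** Let $1<\alpha<2$ and $c_1i^{-\alpha}\le\lambda_i\le c_2i^{-\alpha}$. There are $c,C>0$, depending only on $\alpha$ and $c_2/c_1$, such that for $\log d\le N\le cd$ and $0<\varepsilon<1$,
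$$c\,\frac{d^\alpha}{N^{\alpha-1}}\Big(\log\frac1\varepsilon-C\Big)\le T_N(A,\varepsilon)\le C\,\frac{d^\alpha}{N^{\alpha-1}}\log\frac d\varepsilon .$$
Algorithm 1 attains the upper bound. In particular,
$$Q_N(A)\asymp\frac1{\lambda_d}\sum_{i>N}\lambda_i. \tag{6}$$

The memoryless rate is $\operatorname{tr}A/\lambda_d\asymp d^\alpha$, so history saves a factor of order $N^{\alpha-1}$. At $N=cd$ the cost is of order $d$, although $\kappa\asymp d^\alpha$. The lower bound allows unlimited re-evaluation, while Algorithm 1 never refreshes a response. With the right weights, staleness therefore costs only a constant factor.

## 6 Conclusion

The value of a query history depends on the spectrum. When curvature is spread over many directions, short histories and adaptive budgets do not improve on a tuned memoryless method. When curvature decays as a power law with exponent between one and two, $N$ records effectively remove $N$ eigenvalues from the trace. Fixed age-dependent weights obtain this saving, and no adaptive window rule improves its order.

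## A Assumptions and Preliminaries

This appendix sets up the lower bounds, in which the method may know both $A$ and $x^\star$. Constants in Appendices A and B are universal. Matrix norms without a subscript are operator norms.

### A.1 Proof Notation

**Restriction.** Let $\mathcal S$ be an $A$-invariant subspace. Function values and inner products split into a term on $\mathcal S$ and a term on $\mathcal S^\perp$. The components of the directions in $\mathcal S^\perp$ are independent of those in $\mathcal S$. We may treat them as private randomness, from which the second term can be computed. Every method therefore induces a method on $\mathcal S$ with the same coefficients.

**Bands.** Fix disjoint bands, with $n_s$ eigenvalues in $[\ell_s,\rho\ell_s]$ and orthogonal projectors $P_s$. We put the initial error in their span and restrict to that span. This preserves $F(x_0)$ and can only decrease $F(\hat x)$. From now on, $A$ acts on $\mathbb R^n$ with $n=\sum_sn_s$.

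**Observed forms.** Let $M_1,\dots,M_m$ be a Frobenius-orthonormal basis of $\operatorname{span}(A)$, or of $\operatorname{span}(A,I)$ if inner products are observed. Thus $m\le2$. Put $\theta_s=\max_a\|M_aP_s\|$.

**Blocks.** Group the directions into consecutive blocks $U_1,U_2,\ldots\in\mathbb R^{n\times N}$. Let $c_k\in\mathbb R^N$ hold the final coefficients of block $k$, with zeros for directions never drawn. Set
$$e_1=x_0-x^\star,\qquad e_{k+1}=e_k+U_kc_k,\qquad E_{k,s}=\|P_se_k\|^2 .$$
For $K=\lceil T/N\rceil$ we have $e_{K+1}=\hat x-x^\star$. Add independent dummy blocks $U_{-1},U_0$ with $c_{-1}=c_0=0$ and $e_{-1}=e_0=e_1$.

Block $k$ has expired by the end of block $k+1$. Hence $c_k$ depends only on private randomness and blocks up to $k+1$. It follows that $e_{k-1}$ is independent of $(U_k,U_{k+1})$. Moreover, $e_{k-1}$ lies in
$$\mathcal Y=\operatorname{span}(e_{k-2},U_{k-2}),$$
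which is independent of
$$V=[U_{k-1},U_k,U_{k+1}].$$

**Assumption A.1 (Wide Bands).** Every $E_{1,s}$ is positive. For some $\delta$ below a sufficiently small universal constant, $\sqrt{N/n_s}\le\delta$ and $\sqrt N\|M_a\|\le\delta$ for all $s$ and $a$.

This assumption is in force through Appendix B.

### A.2 Probability Estimates

**Lemma A.2 (Regular Blocks).** For each $k$ there is an event $\mathcal G_k$, with $\mathbb P(\mathcal G_k^c)\le Cne^{-N}$, on which
$$\|V^\top BV-\operatorname{tr}(B)I\|\le C\big(\sqrt N\|B\|_F+N\|B\|\big)\quad\text{for }B\in\{P_s,M_a,M_aM_b\}, \tag{7}$$
$$\|V^\top By\|\le C\sqrt N\|By\|\quad\text{for }y\in\mathcal Y,\ B\in\{P_s,M_aP_s,A,M_aA\}. \tag{8}$$

*Proof.* For a standard Gaussian $u$ and symmetric $B$, the Hanson–Wright inequality gives $|u^\top Bu-\operatorname{tr}B|\le C(\sqrt t\|B\|_F+t\|B\|)$ with probability at least $1-2e^{-t}$ (Rudelson and Vershynin, 2013). Apply it to $u=Vw$, with $w$ in a $1/4$-net of the unit sphere of size at most $9^{3N}$ and with $t=8N$. This proves (7).

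Given $\mathcal Y$, the restriction of $V^\top$ to $B\mathcal Y$ is a standard Gaussian matrix with $3N$ rows and at most $N+1$ columns. An $a\times b$ such matrix has norm at most $\sqrt a+\sqrt b+t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001). This proves (8). Finally, take a union bound over the $O(n)$ matrices $B$. ∎

**Lemma A.3 (Crude Progress Bound).** For each $k,s$ there is a random $D\ge0$ with $\mathbb ED^2\le N$ such that
$$\|P_s(e_k+U_kc)\|^2\ge e^{-D}E_{k,s}\quad\text{for all }c\in\mathbb R^N.$$
In particular, all $E_{k,s}$ are positive almost surely.

*Proof.* The vector $y=P_se_k$ lies in $P_s\operatorname{span}(e_{k-1},U_{k-1})$, which is independent of $U_k$. Enlarge this space within the band to dimension $N+1$. Let $G_1$ and $G_2$ be the components of $P_sU_k$ in it and in its orthogonal complement within the band. Put $D=\|G_1G_2^+\|_F$. Then
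$$\|y\|\le\|y+G_1c\|+D\|G_2c\|\le\sqrt{1+D^2}\,\|y+P_sU_kc\|,$$
and $1+D^2\le e^D$. A standard Gaussian $a\times N$ matrix $G$ has $\mathbb E\|G^+\|_F^2=N/(a-N-1)$ when $a\ge N+2$ (Halko et al., 2011). Hence $\mathbb ED^2=(N+1)N/(n_s-2N-2)\le N$. ∎

## B Progress under an Arbitrary Controller

Fix $k$ and $s$, and define
$$v=\frac{P_se_{k-1}}{\sqrt{E_{k-1,s}}},\qquad g=Ae_{k-1},\qquad \hat g=\frac g{\|g\|},\qquad \gamma=\langle v,\hat g\rangle\ge0,\qquad z=U_k^\top\hat g .$$
The vector $z$ is standard Gaussian and does not depend on $s$.

### B.1 What the Observations Reveal

Progress in band $s$ requires $c_k$ to correlate with $U_k^\top v$, a vector of norm about $\sqrt N$. The next lemma replaces this vector, in expectation, by one of norm about $\gamma\sqrt N$.

**Lemma B.1 (Observable Correlation).** There is a random $\Lambda\in\mathbb R^N$ with $\mathbb E\|\Lambda\|^2\le CnN$ such that
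$$\mathbb E\langle\phi,U_k^\top v\rangle=\mathbb E\langle\phi,\Lambda\rangle \tag{9}$$
for every bounded measurable $\phi=\phi(e_{k-1},c_{k-1},c_k)\in\mathbb R^N$. On $\mathcal G_k$,
$$\|\Lambda\|\le\gamma Z+CN\theta_s,\qquad Z:=\|z\|+C\delta\sqrt N. \tag{10}$$

*Proof.* Let $W=[\hat g,M_1V,\dots,M_mV]$ and $\Gamma=W^\top W$, and let $\Pi$ project onto the range of $W$. Let $\chi_0$ equal $1$ on $[0,1/4]$, equal $0$ on $[1/2,\infty)$, and be linear in between. Define
$$\chi=\chi_0(\|\Gamma-I\|),\qquad X=\chi\,(I-\Pi)v .$$
For each column $u_j$ of $U_k$, set
$$\Lambda_j=\langle v-X,u_j\rangle+\operatorname{div}_{u_j}X .$$

*The identity.* Condition on the private randomness and on all directions except $u=u_j$. Then $e_{k-1}$, $v$ and $\hat g$ are fixed, and $X$ is a bounded Lipschitz function of $u$.

From the start of block $k$ until $c_k$ is final, every evaluated point has error $e_{k-1}+Vy$ for some $y$ known to the method. Its value is
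$$\tfrac12\langle e_{k-1},g\rangle+y^\top V^\top g+\tfrac12y^\top V^\top AVy .$$
The observed inner products involving $u$ are entries of $V^\top u$. Earlier observations do not involve $u$. By induction over the observations, $c_{k-1}$ and $c_k$ depend on $u$ only through $O(u)=W^\top u$.

The gradient in $u$ of each coordinate of $O$ is a multiple of a column of $W$. This includes the quadratic coordinates $u^\top M_au$. Thus $X$ is orthogonal to $\nabla(\varphi\circ O)$ for every smooth compactly supported $\varphi$. Gaussian integration by parts (Stein, 1981) gives
$$\mathbb E\big[\varphi(O)\big(\langle u,X\rangle-\operatorname{div}X\big)\big]=0 .$$
Therefore $\langle v,u\rangle-\Lambda_j$ has conditional mean zero given $O$. Multiplying by $\phi_j$ and summing over $j$ proves (9).

*The divergence.* Where $\chi>0$, write $\xi=W^+v=(\xi_0,\xi_1,\dots,\xi_m)$, with $\xi_0\in\mathbb R$ and the other blocks in $\mathbb R^{3N}$. The derivative of the projector is
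$$d\Pi=(I-\Pi)\,dW\,W^++\big((I-\Pi)\,dW\,W^+\big)^\top .$$
Only the columns $M_au_j$ depend on $u_j$. Indexing them by $(a,j)$, we get
$$\operatorname{div}_{u_j}(\Pi v)=\sum_{a=1}^m\Big(\xi_{a,j}\operatorname{tr}\big((I-\Pi)M_a\big)+\big[W^+M_a(I-\Pi)v\big]_{a,j}\Big). \tag{11}$$
On the support of $\chi$, the norms of $W$, $W^+$ and $\nabla_{u_j}\chi$ are bounded by constants. Also $|\operatorname{tr}((I-\Pi)M_a)|\le\sqrt n$. Hence $|\operatorname{div}_{u_j}X|\le C\sqrt n$. Since $\|v-X\|\le1$, we have $\|\Lambda\|\le\|U_k\|+C\sqrt{nN}$, which gives the moment bound.

*The bound on $\mathcal G_k$.* By (7), each block $V^\top M_aM_bV$ is within $C\delta$ of $\mathbf 1_{a=b}I$. By (8), $\|V^\top M_a\hat g\|\le C\delta$. Thus $\|\Gamma-I\|\le C\delta$, and $\chi=1$ in a neighborhood.

Also by (8), $W^\top v$ is within $C\sqrt N\theta_s$ of $(\gamma,0)$. With $\gamma'=\delta\gamma+\sqrt N\theta_s$, it follows that
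$$\|\xi-(\gamma,0)\|\le C\gamma' .$$
Let $J$ select the coordinates of block $k$ from $\mathbb R^{3N}$. Using $\Pi v=W\xi$ and (11),
$$\Lambda=\xi_0z+\sum_{a=1}^m\Big(J\big(V^\top M_aV-\operatorname{tr}(M_a)I\big)\xi_a+\operatorname{tr}(\Pi M_a)J\xi_a-J\big[W^+M_a(I-\Pi)v\big]_a\Big).$$
We bound the four terms in order.

- Since $\|z\|\le C\sqrt N$ by (8), the first has norm at most $\gamma\|z\|+C\sqrt N\gamma'$.
- By (7), the second has norm at most $C\sqrt N\gamma'$.
- So does the third, because $|\operatorname{tr}(\Pi M_a)|\le7N\|M_a\|\le7\sqrt N$.
- The fourth has norm at most $C(\theta_s+\|M_a\|\|\xi\|)\le C\gamma'$.

Together these prove (10). ∎

### B.2 Progress in One Band

Measure two consecutive steps against the error in the band:
$$q^-=\frac{n_s\|c_{k-1}\|^2}{E_{k-1,s}},\qquad q=\frac{n_s\|c_k\|^2}{E_{k-1,s}},\qquad \Sigma=1+q^-+q,\qquad \psi=1-\frac1\Sigma .$$
Let $b=\|c_k\|/\|g\|$. The quantities $b$ and $Z$ are common to all bands. We add subscripts $k$ or $s$ where needed.

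**Lemma B.2 (Band Inequality).** For $C\delta\le\epsilon\le1/3$, define
$$\Theta=(1-3\epsilon)\frac q\Sigma+\frac\epsilon2\psi-\frac{2\rho\ell_sbZ}{\Sigma}.$$
Then
$$\mathbb E\log\frac{E_{K+1,s}}{E_{1,s}}\ge\sum_{k=1}^K\mathbb E\big[\mathbf 1_{\mathcal G_k}\Theta_{k,s}\big]-CK\big(\delta N\theta_s^2+ne^{-N/2}\big). \tag{12}$$

*Proof.* Put $\Delta_k=\log(E_{k+1,s}/E_{k,s})$ and
$$\phi=\frac{2c_k}{\Sigma\sqrt{E_{k-1,s}}},\qquad Y=\langle\phi,U_k^\top v\rangle .$$
Then $\|\phi\|=2\sqrt{q/n_s}/\Sigma\le n_s^{-1/2}$.

On $\mathcal G_k$ we have $\|V^\top P_sV-n_sI\|\le C\delta n_s$ and $\|V^\top v\|\le C\delta\sqrt{n_s}$. Thus $|Y|\le C\delta\sqrt\psi$, and expanding squares gives
$$\frac{E_{k,s}}{E_{k-1,s}}=(1+q^-)(1+O(\delta)),\qquad \frac{E_{k+1,s}}{E_{k-1,s}}=\Sigma\big(1+O(\delta\sqrt\psi)\big), \tag{13}$$
$$\frac{E_{k+1,s}-E_{k,s}}{E_{k-1,s}}=\Sigma Y+q+O\big(\delta(q^-+q)\big).$$
The inequality $\log(y/x)\ge(y-x)/y$ now yields
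$$\Delta_k\ge Y+\frac q\Sigma-C\delta\psi\quad\text{on }\mathcal G_k. \tag{14}$$
Off $\mathcal G_k$, we use $\Delta_k\ge-D$ from Lemma A.3.

By (9), $\mathbb EY=\mathbb E\langle\phi,\Lambda\rangle$. The variables $D$, $Y$ and $\langle\phi,\Lambda\rangle$ all have second moments at most $Cn$. By Cauchy–Schwarz, their contributions on $\mathcal G_k^c$ are at most $Cne^{-N/2}$. Hence
$$\mathbb E\Delta_k\ge\mathbb E\Big[\mathbf 1_{\mathcal G_k}\Big(\frac q\Sigma-C\delta\psi-\|\phi\|\|\Lambda\|\Big)\Big]-Cne^{-N/2}. \tag{15}$$
Since $\gamma\le\rho\ell_s\sqrt{E_{k-1,s}}/\|g\|$, the two terms of (10) are controlled by
$$\|\phi\|\gamma\le\frac{2\rho\ell_sb}\Sigma,\qquad \|\phi\|N\theta_s\le2\delta\sqrt{\psi N}\,\theta_s\le\delta(\psi+N\theta_s^2). \tag{16}$$

It remains to exchange part of $q/\Sigma$ for $\psi$. We have $\psi_k\le q_k/\Sigma_k+q_k^-/(1+q_k^-)$ and $q_1^-=0$. On $\mathcal G_{k-1}$, the first relation in (13) gives $q_k^-/(1+q_k^-)\le2q_{k-1}/\Sigma_{k-1}$. Therefore
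$$\sum_k\mathbb E[\mathbf 1_{\mathcal G_k}\psi_k]\le3\sum_k\mathbb E\Big[\mathbf 1_{\mathcal G_k}\frac{q_k}{\Sigma_k}\Big]+\sum_k\mathbb P(\mathcal G_k^c).$$
Sum (15) over $k$, insert (16), and apply $\epsilon$ times the last inequality. The coefficient of $\psi$ becomes $\epsilon-O(\delta)$, which is at least $\epsilon/2$. ∎

### B.3 Combining the Bands

Let $w_s>0$ be weights summing to one. Since $\|g\|^2\ge\sum_s\ell_s^2E_{k-1,s}$, we have
$$q_s\ge n_s\ell_s^2b^2,\qquad \sum_sw_sq_s\ge b^2\Big(\sum_s\ell_s\sqrt{w_sn_s}\Big)^2, \tag{17}$$
where the second inequality is Cauchy–Schwarz. The first inequality also caps the negative term of $\Theta$. On $\mathcal G_k$,
$$\frac{2\rho\ell_sbZ}{\Sigma_s}\le\frac{\rho Z}{\sqrt{n_s}}\cdot\frac{2\sqrt{q_s}}{1+q_s}\le C\rho\delta. \tag{18}$$

Finally, choose $x^\star$ so that $\ell_sE_{1,s}=w_s$. Then $2F(x_0)\le\rho$ and $2F(\hat x)\ge\sum_sw_sE_{K+1,s}/E_{1,s}$. Concavity of the logarithm gives
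$$\log\frac{F(\hat x)}{F(x_0)}\ge\sum_sw_s\log\frac{E_{K+1,s}}{E_{1,s}}-\log\rho. \tag{19}$$

## C Lower Bounds

Both lower bounds follow from (12) and (19), with different weights.

### C.1 The Exact Constant in Theorem 5.1

Allow inner products, and enlarge $N$ if necessary so that $\sqrt d\le N=o(d)$. Fix $\epsilon\in(0,1/8)$ and put $\rho=1+\epsilon$. Take a geometric grid of ratio $\rho$ that avoids $\lambda_-$ and the atoms of $\nu$. Use as bands the cells $[\ell_s,\rho\ell_s)$ of positive mass $\nu_s$. Then $n_s/d\to\nu_s$, and the smallest endpoint satisfies $\ell_S\le\lambda_-$.

Take $M_1=A/\|A\|_F$, and let $M_2$ be the normalization of $I-(\operatorname{tr}A/\|A\|_F^2)A$. The latter matrix has bounded operator norm and squared Frobenius norm $n-(\operatorname{tr}A)^2/\|A\|_F^2$. This has order $d$ because $\nu$ is not a point mass. Thus $\|M_a\|=O(d^{-1/2})$, and Assumption A.1 holds with $\delta\to0$. The error term in (12) is $o(KN/d)$.

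Let $\sigma\in(0,\ell_S)$ minimize $\tau(\sigma)/\sigma$, where
$$\tau(\sigma)=\sum_s\frac{\nu_s\ell_s^2}{\ell_s-\sigma}.$$
The ratio diverges at both endpoints, so $\tau=\sigma\tau'$ at the minimizer. Set
$$w_s=\frac{\nu_s\ell_s^2}{\tau'\,(\ell_s-\sigma)^2}.$$
Direct calculation gives
$$\sum_sw_s=1,\qquad\sum_sw_s\ell_s=\sigma+\frac\tau{\tau'}=2\sigma,\qquad\Big(\sum_s\ell_s\sqrt{w_s\nu_s}\Big)^2=\frac{\tau^2}{\tau'}=\sigma\tau .$$

We claim that for large $d$, on $\mathcal G_k$,
$$\sum_sw_s\Big(\Theta_s-\frac\epsilon4\psi_s\Big)\ge-\frac{4\rho^2\sigma}{(1-5\epsilon)\tau}\cdot\frac{Z^2}d. \tag{20}$$
If some $\psi_s>\epsilon$, then by (18) the left side is at least $\epsilon^2\min_sw_s/4-C\delta\ge0$. Otherwise $1/\Sigma_s\ge1-\epsilon$ for all $s$. By (17) and $n_s\ge(1-\epsilon)\nu_sd$, the left side is then at least
$$(1-5\epsilon)\,d\sigma\tau\,b^2-4\rho\sigma bZ .$$
Minimizing over $b$ proves (20).

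We have $\mathbb EZ^2\le(1+C\delta)^2N$. On cell $s$, we have $\lambda^2/(\lambda-\sigma)\le\rho^2\ell_s^2/(\ell_s-\sigma)$, so $\tau/(4\sigma)\ge Q^\star(\nu)/\rho^2$. Combining (12), (19) and (20) gives, uniformly in $T$,
$$\mathbb E\log\frac{F(\hat x)}{F(x_0)}\ge-\frac{\rho^4+o(1)}{(1-5\epsilon)Q^\star(\nu)}\cdot\frac{T+N}d-\log\rho .$$
Apply Jensen's inequality, then let $T\to\infty$, $d\to\infty$ and $\epsilon\to0$ in that order. This proves $\liminf_dQ_N(A_d)/d\ge Q^\star(\nu)$.

### C.2 Arbitrary Eviction in Theorem 5.1

Now let the bands be the eigenspaces of positive $\nu$-mass, so that $\rho=1$. Define the weights as above. Divide a run of a buffer-$N$ method into epochs of $H=\lceil\sqrt{Nd}\rceil$ draws. Then $N=o(H)$ and $\sqrt d\le H=o(d)$.

At an epoch boundary, let $e$ be the current error and $B$ the matrix of live directions. Define
$$\hat E_s=\operatorname{dist}\big(P_se,\operatorname{span}P_sB\big)^2 .$$
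This equals $E_{1,s}$ initially and never exceeds $\|P_se\|^2$.

Condition on the past. Since the bands are eigenspaces, $\bigoplus_s\operatorname{span}P_sB$ is $A$-invariant. Restrict to its orthogonal complement, which removes at most $N$ dimensions from each band. There the epoch is a window-$H$ run with one block $U$ and initial band errors $\hat E_s$.

Let $\mathcal J$ index the directions of $U$ that are live at the end of the epoch, so $|\mathcal J|\le N$. Let $c$ be the coefficient vector of the epoch with its entries in $\mathcal J$ set to zero. It is a function of the observations, so Appendix B applies to it with window $H$, $K=1$ and $q^-=0$. Put $y_s=P_s(e+Uc)$ in the restricted space. The value of $\hat E_s$ at the next boundary satisfies
$$\hat E_s'\ge\operatorname{dist}\big(y_s,\operatorname{span}P_sU_{\mathcal J}\big)^2 .$$

On $\mathcal G_1$, equation (7) and $c_{\mathcal J}=0$ give $\|U_{\mathcal J}^\top P_sUc\|\le C\delta n_s\|c\|$. By (7) and (13), the squared cosine between $y_s$ and $\operatorname{span}P_sU_{\mathcal J}$ is therefore at most
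$$\frac{2\|U_{\mathcal J}^\top y_s\|^2}{n_s\|y_s\|^2}\le\frac C{n_s}\sum_{j\in\mathcal J}\langle u_j,v\rangle^2+C\delta^2\psi_s. \tag{21}$$
The right side is $O(\delta^2)$ by (8). Thus (14) holds for $\log(\hat E_s'/\hat E_s)$ after subtracting twice the right side of (21). Off $\mathcal G_1$, Lemma A.3 applies to $\hat E'_s$, because it holds for every coefficient vector.

The sum in (21) is at most $\sqrt N(\sum_{j\le H}\langle u_j,v\rangle^4)^{1/2}$, whose mean is at most $\sqrt{3NH}=o(H)$. The term $C\delta^2\psi_s$ is absorbed by the spare $\epsilon\psi_s/4$ in (20). The remaining steps of Lemma B.2 and Appendix C.1 are unchanged, and give
$$\sum_sw_s\,\mathbb E\log\frac{\hat E'_s}{\hat E_s}\ge-\frac{1+o(1)}{(1-5\epsilon)Q^\star(\nu)}\cdot\frac Hd ,$$
uniformly over the past. Summing over epochs and using (19) proves the same lower bound for buffer-$N$ methods.

### C.3 Proof of Theorem 5.2

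Replace $N$ by $\bar N$. In this proof, $C$ depends only on $\rho$ and not on $c$. We have $m=1$ and
$$\theta_s\le\frac{\rho\ell_s}{\ell_1\sqrt{n_1}} .$$
By (3), Assumption A.1 holds with $\delta=\rho c$ when $c$ is small. Take $\epsilon=1/3$.

Let $t_s$ be the $s$th term of (3), put $t_{S+1}=0$, and define
$$a_s=\tfrac13\big(\mathbf 1_{s=1}+\mathbf 1_{s=S}+t_{s+1}/c\big).$$
These numbers are positive and sum to at most one. On $\mathcal G_k$, use $\psi_s\ge q_s/(1+q_s)$, $Z\le C\sqrt N$ and (18) to obtain
$$\sum_s\frac{a_s}{\ell_s}\Theta_s\ge\frac16\sum_s\frac{a_s}{\ell_s}\frac{q_s}{1+q_s}-C\min\Big\{b\sqrt N,\frac c{\ell_S}\Big\}. \tag{22}$$

Call band $s$ *saturated* if $n_s\ell_s^2b^2\ge1$. By (17), a saturated band has $q_s\ge1$. There are three cases.

1. *Band $S$ is saturated.* The positive term in (22) is at least $1/(36\ell_S)$. The right side is nonnegative for small $c$.
2. *The last saturated band is $s<S$.* The positive term is at least $a_s/(12\ell_s)$. Since band $s+1$ is not saturated,
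$$b\sqrt N<\frac1{\ell_{s+1}}\sqrt{\frac N{n_{s+1}}}=\frac{t_{s+1}}{\ell_s}\le\frac{3c\,a_s}{\ell_s}.$$
Again the right side is nonnegative for small $c$.
3. *No band is saturated.* Then $q_1/(1+q_1)\ge n_1\ell_1^2b^2/2$. The right side is at least $n_1\ell_1b^2/36-Cb\sqrt N\ge-CN/(n_1\ell_1)$.

The error terms of (12) have the same order as the bound in case 3. Indeed, $e^{-N/2}\le(d\kappa)^{-2}$ and $\ell_1/\ell_S\le\rho\kappa$, so
$$\sum_s\frac{a_s}{\ell_s}\big(N\theta_s^2+ne^{-N/2}\big)\le\frac{CN}{n_1\ell_1}.$$

Choose $w_s$ proportional to $a_s/\ell_s$. The normalizing sum is at least $1/(3\ell_S)$. Equations (12) and (19) give
$$\mathbb E\log\frac{F(\hat x)}{F(x_0)}\ge-C\,\frac{\ell_S}{n_1\ell_1}KN-\log\rho .$$
Since $KN\le T+N$ and $N\le n_1$, this proves (4). ∎

## D Upper Bounds

In this appendix, $e_t=x_t-x^\star$, and coordinates are taken in an eigenbasis of $A$.

### D.1 The Memoryless Method in Theorem 5.1

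Fix $\sigma\in(0,\lambda_-)$ and define
$$\tau_d=\sum_i\frac{\lambda_i^2}{\lambda_i-\sigma},\qquad\eta=\frac2{\tau_d},\qquad\Phi(e)=\sum_i\frac{\lambda_i^2}{\lambda_i-\sigma}e_i^2 .$$
Gaussian fourth moments give
$$\mathbb E[e_{t+1,i}^2\mid e_t]=(1-2\eta\lambda_i+2\eta^2\lambda_i^2)e_{t,i}^2+\eta^2\|Ae_t\|^2 .$$
Using $\lambda^3/(\lambda-\sigma)=\lambda^2+\sigma\lambda^2/(\lambda-\sigma)$, we obtain
$$\mathbb E[\Phi(e_{t+1})\mid e_t]\le(1-2\eta\sigma+2\eta^2\lambda_+^2)\Phi(e_t)+(\eta^2\tau_d-2\eta)\|Ae_t\|^2 .$$
The last term vanishes, and $\Phi$ is comparable to $F$. Hence $Q_1(A_d)\le(1+o(1))\tau_d/(4\sigma)$. Moreover, $\tau_d/d$ converges to the integral in (2). Taking the infimum over $\sigma$, together with Appendices C.1 and C.2, proves Theorem 5.1. ∎

### D.2 The Age Weights

From here on, constants depend only on $p$. Let $h(z)=\sum_ah_az^a$ and $m(\omega)=\min\{1,(N|\omega|)^{-\beta}\}$.

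**Lemma D.1 (Sector Bound).** For $|\omega|\le\pi$, we have $\operatorname{Re}h(e^{i\omega})\ge m(\omega)/8$ and $|h(e^{i\omega})|\le Cm(\omega)$.

*Proof.* By (1), $h(e^{i\omega})=\sum_M(M/N)^\beta f_M(\omega)$, where
$$f_M(\omega)=\frac1M\sum_{a<M}\Big(1-\frac aM\Big)e^{ia\omega}.$$
Nonnegativity of the Fejér kernel gives $\operatorname{Re}f_M\ge0$. If $M=1$ or $M|\omega|\le1$, then $\operatorname{Re}f_M\ge1/4$. The largest such dyadic $M\le N$ is at least $\frac12\min\{N,1/|\omega|\}$, which gives the lower bound.

Summation by parts gives $|f_M|\le\min\{1,\pi/(M|\omega|)\}$. Split the sum at $M=1/|\omega|$. Since $0<\beta<1$, both parts are geometric sums bounded by $Cm(\omega)$. ∎

### D.3 Proof of Theorem 5.4

Let $\omega_i>0$ solve $\omega_i=\eta\lambda_im(\omega_i)$. Explicitly,
$$\omega_i=\min\Big\{\eta\lambda_i,\ \frac{(N\eta\lambda_i)^p}N\Big\}.$$
Use the first expression for $i>N$ and the second for $i\le N$. The hypotheses on $\eta$ and $\zeta$ give
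$$\sum_i\omega_i\le c+c^p,\qquad\omega_i\ge\min\{\eta\lambda_d,1/N\}\ge\zeta/c. \tag{23}$$
Put $R=e^\zeta\le2$ and
$$D_i(z)=1-z+\eta\lambda_iz\,h(z/R).$$
The constants $c'$ and $C$ below do not depend on $c$, which is chosen small at the end.

**Lemma D.2 (Stability of Each Mode).** The polynomial $D_i$ has no zeros in $|z|\le R$. For $|\omega|\le\pi$,
$$|D_i(Re^{i\omega})|\ge c'\big(|\omega|+\eta\lambda_im(\omega)\big).$$

*Proof.* Let $z=Re^{i\omega}$, $y=\eta\lambda_i|h(e^{i\omega})|$ and $s=|1-e^{i\omega}|$. Then $y\asymp\eta\lambda_im(\omega)$ and $2|\omega|/\pi\le s\le|\omega|$. For $t\in(0,1]$, consider
$$L_t=\frac{1-t+tD_i(z)}z=\frac1z-t+t\eta\lambda_ih(e^{i\omega}).$$

Suppose first that $y\le s/2$. Since $|1/z-t|^2=(1/R-t)^2+ts^2/R$, we have
$$|L_t|\ge\big(\sqrt{t/2}-t/2\big)s>0 .$$
At $t=1$ this gives the stated bound.

Suppose instead that $y>s/2$. Then $|\omega|\le\pi y\le C\eta\lambda_im(\omega)$. Since $m$ is nonincreasing in $|\omega|$, this implies $|\omega|\le C\omega_i$, which is small by (23). Considering $|\omega|\le1/N$ and $|\omega|>1/N$ separately also shows that $\min\{\eta\lambda_d,1/N\}\le Cy$. Thus $\zeta\le Ccy$ and $\omega^2\le C(c+c^p)y$. For small $c$, Lemma D.1 gives
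$$\operatorname{Re}L_1\ge y/C-\zeta-\omega^2/2\ge y/(2C),$$
which again proves the stated bound. As $\operatorname{Re}(1/z)>0$, every $L_t$ has positive real part.

In both cases, $1-t+tD_i$ has no zero on $|z|=R$. So $D_i$ is homotopic on that circle to the constant $1$ through nonvanishing functions. By the argument principle, it has no zero inside. ∎

Let $g_t=\nabla F(x_t)$ and write
$$r_tu_t=Ae_t+w_t+\xi_t,\qquad w_t=g_t-Ae_t,\qquad\xi_t=(u_tu_t^\top-I)g_t .$$
We have $\|w_t\|\le c\|Ae_t\|$, with $w_t=0$ in the quadratic case. The $\xi_t$ are martingale differences. Coordinate $i$ has conditional variance $\|g_t\|^2+g_{t,i}^2\le8\|Ae_t\|^2$.

Denote generating functions by hats. As an identity of formal power series, Algorithm 1 reads
$$\lambda_i\hat e_i(z)=\frac{\lambda_ie_{0,i}}{D_i(z)}-H_i(z)\big(\hat w_i(z)+\hat\xi_i(z)\big),\qquad H_i(z)=\frac{\eta\lambda_iz\,h(z/R)}{D_i(z)}. \tag{24}$$

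By Lemmas D.1 and D.2, $|H_i|\le C$ on $|z|=R$. The quantity $\eta\lambda_im(\omega)$ is at least $\omega_i$ for $|\omega|\le\omega_i$, and at most $\omega_i$ otherwise. Splitting the integrals at $|\omega|=\omega_i$ gives
$$\int_{-\pi}^\pi|H_i(Re^{i\omega})|^2\,d\omega\le C\omega_i,\qquad\int_{-\pi}^\pi\frac{d\omega}{|D_i(Re^{i\omega})|^2}\le\frac C{\omega_i}\le\frac C\zeta. \tag{25}$$

Let $\mathcal N_T^2=\sum_{t\le T}R^{2t}\,\mathbb E\|Ae_t\|^2$, which is finite for each $T$. We bound the three terms of (24) in this norm, using Parseval's identity on $|z|=R$. Only inputs up to time $T$ affect coefficients up to time $T$.

- By (25), the initial term contributes at most $C\zeta^{-1/2}\|Ae_0\|$.
- Since $|H_i|\le C$, the term with $w$ contributes at most $Cc\,\mathcal N_T$.
- Orthogonality of the martingale differences and (25) bound the term with $\xi$ by $C(\sum_i\omega_i)^{1/2}\mathcal N_T$.

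By (23), the last two contributions sum to at most $\mathcal N_T/2$ for small $c$. Therefore $\mathcal N_T^2\le C\zeta^{-1}\|Ae_0\|^2$, which implies (5). For quadratics this gives
$$\mathbb EF(x_T)\le C\kappa\,\zeta^{-1}e^{-2\zeta T}F(x_0). \tag{26}$$
Taking the largest permitted $\eta$ and $\zeta$ yields the bound on $Q_N$. ∎

## E Query Accounting

**Proof of Corollary 5.3.** Let $S=1+\lceil\log_2\kappa\rceil$ and $\ell_s=\max\{2^{1-s}\kappa,1\}$. For $s\ge2$, give $\ell_s$ multiplicity $\lfloor d/(2S)\rfloor$. Give $\ell_1=\kappa$ the remaining multiplicity $n_1\ge d/2$.

The sum in (3) is $O(\sqrt{\bar NS^3/d})$, so Theorem 5.2 applies with $\rho=1$. Since $n_1\ell_1/\ell_S\ge d\kappa/2$, the claim follows from (4) and Jensen's inequality. ∎

**Proof of Corollary 5.5.** For the lower bound, $N\ge\log d$ implies $\bar N=O(N)$. Let $n_1$ be a large constant multiple of $\bar N$. Use the bands
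$$\{i:2^{s-1}n_1<i\le2^sn_1\},\qquad s=1,\dots,S=\lfloor\log_2(d/n_1)\rfloor .$$
Here $S\ge1$ because $N\le cd$. Take $\ell_s=c_1(2^sn_1)^{-\alpha}$ and $\rho=2^\alpha c_2/c_1$. The sum in (3) is at most
$$2^\alpha\sqrt{\bar N/n_1}\,\sum_{s\ge1}2^{-(s-1)/2},$$
so the condition holds. Theorem 5.2 gives the lower bound, since $n_1\ell_1/\ell_S\asymp d^\alpha N^{1-\alpha}$.

For the upper bound, fix $p\in(1/2,1/\alpha)$. Both terms of $\mathsf T_{N,p}(A)$ are then $O(c_2N^{1-\alpha})$. Since $N\le d$, Theorem 5.4 permits $\zeta\asymp N^{\alpha-1}d^{-\alpha}$. Equation (26) gives the stated cost. Finally, $\sum_{i>N}\lambda_i/\lambda_d\asymp d^\alpha N^{1-\alpha}$ for $N\le d/2$, which proves (6). ∎

## F Limitations and Future Directions

The lower bounds concern fresh Gaussian directions and a single stored iterate. They do not cover replay of discarded seeds, coordinatewise preconditioning or auxiliary vectors, so they do not contradict the empirical savings reported for ZoAR and ZoAQ. Inner products and arbitrary eviction are handled only in Theorem 5.1. Extending Theorem 5.2 to them remains open.

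The matching upper bounds use exact responses and step sizes tuned to the spectrum. We have not established the capacity law for decay exponents $\alpha\ge2$, for minibatch noise, or for convex objectives beyond the relative-error condition in Theorem 5.4.
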